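# The Trace Norm Governs Product-Mixture Samplers on Bounded-Width Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the M³ sampler of Gotovos, Hassani, Krause and Jegelka can be when its proposal, a mixture of product distributions, is chosen optimally. For every Ising model of bounded width, including models at low temperature, we prove that mixture size times relaxation time is at least $\exp(c\|J\|_*)$, where $\|J\|_*$ is the trace norm of the coupling matrix. A construction matches this up to the constant in the exponent and a factor $n^{O(k+1)}$, where $k$ counts the eigenvalues of $J$ above $1/2$. When Gibbs steps are added and have a sufficiently narrow balanced bottleneck, the same bounds hold with $\|J\|_F^2$ in place of $\|J\|_*$. For low-temperature ferromagnets on near-Ramanujan graphs of large degree $d\le n/2$, the optimal relaxation times of the two samplers are $\exp(\Theta(n/\sqrt d))$ and $\exp(\Theta(n/d))$, up to polynomial factors. These orders persist as the mixture grows from polynomial size to size $\exp(cn/\sqrt d)$, whereas size $\exp(Cn/\sqrt d)$ gives constant relaxation time.

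## 1 INTRODUCTION

Global proposals can carry a Markov chain across bottlenecks that trap local updates. Gotovos et al. (2018) introduced the M³ sampler, a Metropolis chain whose proposal is a fixed mixture of $r$ product distributions, and they combined it with the Gibbs sampler. They proved that $2^n$ components approximate any target in total variation, and that two components give an exponential speedup on a Curie–Weiss model. In their experiments, larger mixtures did better, and the combined chain did better than either of its parts.

This leaves the reach of the method open. Which targets admit a good small mixture, however it is found? How much do the Gibbs steps contribute? We answer these questions for Ising models of bounded width. The answer for M³ alone is not determined by approximation in total variation: a target can be within $o(1)$ of one product distribution while every polynomial-size mixture mixes superpolynomially slowly.

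**Contributions.** All results assume bounded width.

- We prove a trace-norm lower bound for M³ that holds for every model and every mixture, and we construct a nearly matching mixture.
- We bound the acceptance rate of every mixture in terms of the spectrum of $J$. For models with a narrow balanced bottleneck, this shows that adding Gibbs steps replaces the trace norm by the squared Frobenius norm.
- On expanders we show that the optimal exponent keeps its order over a long range of mixture sizes, and we locate the end of that range.

**Related work.** Decompositions of Gibbs measures into nearly product pieces are central to mean-field theory (Eldan and Gross, 2018; Austin, 2019; Eldan, 2020). Those results bound errors in transportation distance or free energy from above, in Eldan's case by Schatten norms. They do not give the pointwise control that an independence sampler needs.

The closest algorithmic work is by Koehler et al. (2022), who sample approximately low-rank models by tempering. We borrow their grid over large eigendirections and their use of a mean-field tilt.

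Lower bounds on mixture size are known for exact representations (Montúfar and Morton, 2015) and for independent copies of a fixed source (Wyner, 1975; Yu and Tan, 2022). They are also known for models with many disjoint local dependencies (Le, 2026), and our Lemma 4 is an argument of that kind. Our main task is to handle dependence spread over many weak couplings. We know of no earlier bound that determines the optimal spectral gap of product-mixture proposals model by model.

## 2 BACKGROUND

We identify subsets of an $n$-element ground set, $n\ge2$, with $x\in\{\pm1\}^n$, and consider

$$\pi(x)=e^{F(x)}/Z,\qquad F(x)=\tfrac12x^\top Jx+h\cdot x,$$

where $J$ is symmetric with zero diagonal. We assume **width at most $B$**:

$$|h_i|+\sum_j|J_{ij}|\le B\quad\text{for all }i.$$

Here $B\ge1$ is arbitrary but fixed. Constants $c,C>0$ depend only on $B$ and may change between occurrences.

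The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $M^\circ$ for $M$ with its diagonal set to zero, and $M_+$ for the positive spectral part of a symmetric $M$. Let $K=\|J\|_F^2$, and let $k$ be the number of eigenvalues of $J$ above $1/2$. Then $\|J\|\le B$ and $k\le\min\{\|J\|_*,4K\}$.

**Samplers.** An *$r$-mixture* is a convex combination $q=\sum_\theta w_\theta\mu_\theta$ of at most $r$ product distributions. The M³ chain is defined by

$$\pi(x)P^{\rm M}(x,x')=\min\{\pi(x)q(x'),\,\pi(x')q(x)\}\qquad(x\ne x').$$

Summing the right side over all pairs gives the stationary acceptance rate $a(q)$. The Gibbs chain $P^{\rm G}$ resamples a uniformly chosen coordinate. The combined chain is $P^{\rm C}=(P^{\rm G}+P^{\rm M})/2$. Other fixed proportions change its gap only by a constant factor.

**Mixing.** The spectral gaps are $\gamma^{\rm G},\gamma^{\rm M},\gamma^{\rm C}$. Their reciprocals, the relaxation times, agree with the mixing times up to a factor $O(n)$. Liu (1996) showed that

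$$\gamma^{\rm M}=\min_x q(x)/\pi(x).\tag{1}$$

Evaluating $q$ term by term takes $r$ evaluations, so we regard $r/\gamma$ as the cost of a sampler.

**Two known tools.** Let $\partial_jf$ be half the difference of $f$ between $x_j=1$ and $x_j=-1$.

*Concentration* (Rudelson and Vershynin, 2013; Adamczak et al., 2019, Theorems 2.2 and 3.7). Let $\rho$ be a product distribution, or an Ising model of width at most $B$ with $\max_i\sum_j|J_{ij}|\le1/2$. Put $u=x-\mathbb E_\rho x$. For all vectors $b$, symmetric $A$ with $\|A\|\le c$, and functions $f$,

$$\log\mathbb E_\rho e^{b\cdot u}\le C|b|^2,\qquad \log\mathbb E_\rho e^{u^\top Au-\mathbb E_\rho u^\top Au}\le C\|A\|_F^2,\tag{2}$$

$$\operatorname{Var}_\rho f\le C\sum_j\mathbb E_\rho(\partial_jf)^2.\tag{3}$$

For products, Hoeffding's lemma gives the first bound with $C=1/2$.

*Localization* (Chen and Eldan, 2022). Let $M\succ0$. Suppose that every Ising model with coupling matrix $\lambda M$, $0\le\lambda\le1$, and arbitrary field has covariance of norm at most $\alpha$. Then the Gibbs sampler for $M$, with any field, has gap at least

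$$n^{-1}e^{-C(1+\alpha\|M\|)}.\tag{4}$$

We also use the entropy inequality $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\rho)+\log\mathbb E_\rho e^f$.

## 3 LIMITS OF THE MIXTURE CHAIN

Our main result concerns M³ on its own. Complete proofs are in the appendix.

**Theorem 1.** *Let $\pi$ have width at most $B$. Every $r$-mixture satisfies*

$$r/\gamma^{\rm M}\ge\exp(c\|J\|_*).$$

*For some $r$ there is an $r$-mixture with*

$$r/\gamma^{\rm M}\le n^{C(k+1)}\exp(C\|J\|_*).$$

The lower bound starts from the best mean-field approximation $\mu$. We correlate its coordinates according to the matrix sign of $J$, while keeping the distribution subgaussian. This raises the average of $\log\pi$ by $c\|J\|_*$. Subgaussianity prevents any $r$ product distributions from gaining more than $C\log r$ over $\mu$, so the ratio in (1) must make up the difference.

The combined chain does not need $q$ to cover every state, but it does need proposals to be accepted. Define

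$$R(s)=\min\{\|J-N\|_F^2:\|N\|_*\le s\}.$$

Let $\varphi$ be the smallest Gibbs flow $\sum_{x\in A,x'\notin A}\pi(x)P^{\rm G}(x,x')$ over sets with $1/4\le\pi(A)\le3/4$, with $\varphi=\infty$ if there is no such set.

**Theorem 2.** *Let $\pi$ have width at most $B$. Every $r$-mixture satisfies*

$$a(q)\le\min\{re^{-cK},\,e^{-cR(C\log r)}\},\qquad \gamma^{\rm C}\le3\varphi+3a(q).$$

*There is a mixture with at most $n^{Ck}$ components and $\gamma^{\rm C}\ge n^{-C(k+1)}e^{-CK}$.*

Thus, if $\varphi\le e^{-cK}$, the optimal cost of the combined chain is $\exp(\Theta(K))$ up to a factor $n^{O(k+1)}$. The bound involving $R$ says more: a mixture can account for only $O(\log r)$ of the couplings in trace norm, and the remainder is paid for in rejections.

### 3.1 EXAMPLE: ISING MODEL ON AN EXPANDER

On the complete graph at fixed inverse temperature, $\|J\|_*=O(1)$, so M³ alone has polynomial cost. Other well-connected graphs behave very differently.

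Fix $\beta\ge2$ and $\kappa\ge1$. Take a $d$-regular graph with $4\beta^2\kappa^2\le d\le n/2$ whose nontrivial adjacency eigenvalues have absolute value at most $\kappa\sqrt d$. Let $J$ be $\beta/d$ times its adjacency matrix, and let $h=0$. Write $T^{\rm M}(r)$ and $T^{\rm C}(r)$ for the smallest relaxation times over all $r$-mixtures.

**Corollary 1.** *For these models and large $n$, with constants depending on $\beta$ and $\kappa$:*

1. *The Gibbs sampler has relaxation time at least $e^{cn}$.*
2. *If $n^C\le r\le e^{cn/\sqrt d}$, then*
$$e^{cn/\sqrt d}\le T^{\rm M}(r)\le e^{Cn/\sqrt d},\qquad c\,e^{cn/d}\le T^{\rm C}(r)\le n^Ce^{Cn/d}.$$
*The lower bounds also hold for smaller $r$.*
3. *If $r\ge e^{Cn/\sqrt d}$, then $T^{\rm M}(r)\le8$ and $T^{\rm C}(r)\le16$.*

For $d\asymp\sqrt n$, for instance, a polynomial-size mixture brings the combined chain down to $\exp(\Theta(n^{1/2}))$. Improving the order of that exponent takes $\exp(\Theta(n^{3/4}))$ components.

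To see that total variation does not control M³, take instead a Paley graph and $\beta=n^{-1/4}$. Here $d=(n-1)/2$ and the nontrivial adjacency eigenvalues are $(-1\pm\sqrt n)/2$. Since $K\to0$, inequality (11) below puts $\pi$ within $o(1)$ of a product distribution. Yet $\|J\|_*\asymp n^{1/4}$, so every mixture has $r/\gamma^{\rm M}\ge e^{cn^{1/4}}$.

## 4 CONSTRUCTING NEAR-OPTIMAL MIXTURES

The upper bounds use three steps.

1. Place a grid on the $k$ leading eigendirections, and take one mean-field product distribution per grid point. This suffices for Theorem 2.
2. Tilt each of these along random directions whose covariance is the positive part of the remaining couplings. This covers every state and gives Theorem 1.
3. Add components sampled from a Hubbard–Stratonovich representation of $\pi$. This gives a constant gap.

**Proposition 1.** *Let $\pi$ have width at most $B$, and let $\lambda=|\lambda_{\min}(J)|$. Some mixture with at most $n^{C(k+1)}e^{Cn\lambda}$ components has $\gamma^{\rm M}\ge1/8$.*

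## 5 CONCLUSION

For bounded-width Ising models, the optimal cost of M³ is governed by the trace norm. Across narrow balanced bottlenecks, Gibbs steps lower the exponent to the squared Frobenius norm. The lower bounds apply to every way of choosing components, including semigradients.

The factor $n^{O(k+1)}$ leaves a logarithmic gap in the exponent when $J$ has many large eigenvalues. We do not treat higher-order interactions, or growing width such as the choice $\beta=\ln n$ of Gotovos et al.

## A Lower Bounds in Theorem 2

Fix an $r$-mixture $q$, and define

$$\operatorname{aff}(\pi,q)=\sum_x\sqrt{\pi(x)q(x)},\qquad t=-2\log\operatorname{aff}(\pi,q),\qquad s=t+\log r.$$

Let $\mathcal K(s,t)$ be the set of matrices $N+E$ with $\|N\|_*\le s$ and $\|E\|_F^2\le t$. An average of members of such sets lies in the set with the averaged parameters. Removing the diagonal maps $\mathcal K(s,t)$ into $\mathcal K(2s,t)$. Expanding $K=\langle J,N+E\rangle$ shows that

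$$J\in\mathcal K(s',t')\ \Longrightarrow\ K\le2\|J\|s'+t'.\tag{5}$$

**Proposition 2.** *We have $K\le Cs$ and $J\in\mathcal K(C\log r,Ct)$.*

This implies the first half of Theorem 2. A minimum is at most a geometric mean, so $a(q)\le e^{-t}$. Proposition 2 gives $t\ge cK-\log r$ and $t\ge cR(C\log r)$. Testing the gap on the indicator of a balanced set gives $\gamma^{\rm C}\le\frac{16}3\cdot\frac12(\varphi+a(q))$.

### A.1 From overlap to moments

**Lemma 1.** *There is a distribution $\nu=\sum_\theta w'_\theta\nu_\theta$ such that, with $\tilde\mu_\theta$ the product of the marginals of $\nu_\theta$,*

$$\mathrm{KL}(\nu\|\pi)\le t,\qquad \sum_\theta w'_\theta\mathrm{KL}(\nu_\theta\|\tilde\mu_\theta)\le t,\qquad\sum_\theta w'_\theta\mathrm{KL}(\nu_\theta\|\pi)\le s.$$

*Proof.* Take $\nu\propto\sqrt{\pi q}$, so that $\mathrm{KL}(\nu\|\pi)+\mathrm{KL}(\nu\|q)=t$. Given $x\sim\nu$, draw a label $\theta$ with probability $w_\theta\mu_\theta(x)/q(x)$. Let $w'$ be the law of the label and $\nu_\theta$ the conditional law of $x$.

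The chain rule gives $\sum w'_\theta\mathrm{KL}(\nu_\theta\|\mu_\theta)\le\mathrm{KL}(\nu\|q)$. Replacing $\mu_\theta$ by $\tilde\mu_\theta$ can only decrease each term. The last sum in the lemma equals $\mathrm{KL}(\nu\|\pi)+I(x;\theta)\le t+\log r$. ∎

**Lemma 2.** *Let $\rho$ and $u$ be as in (2), and let $\tau=\mathrm{KL}(\nu\|\rho)$. Then $|\mathbb E_\nu u|^2\le C\tau$ and $\mathbb E_\nu uu^\top-\operatorname{Cov}\rho\in\mathcal K(C\tau,C\tau)$.*

*Proof.* The first claim follows from the entropy inequality and (2) by optimizing $b$. For the second, apply them to $\lambda A$ with $\lambda=\min\{\sqrt\tau/\|A\|_F,\ c/\|A\|\}$. For all symmetric $A$ this gives

$$\langle A,\mathbb E_\nu uu^\top-\operatorname{Cov}\rho\rangle\le C\tau\|A\|+C\sqrt\tau\|A\|_F.$$

The right side is the support function of the sum of a trace-norm ball and a Frobenius ball. ∎

### A.2 Weak couplings

**Lemma 3.** *There is $\eta=\eta(B)\in(0,1/2]$ such that, if $\max_i\sum_j|J_{ij}|\le\eta$, then $J\in\mathcal K(Cs,Ct)$.*

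*Proof.* Constants in this proof are uniform over $\eta\le1/2$. Let $m$ and $\Sigma$ be the mean and covariance of $\pi$, and put $u=x-m$.

**Bounding the covariance.** Let $m_\theta$ be the mean of $\nu_\theta$ from Lemma 1. Then

$$\mathbb E_\nu uu^\top=\sum_\theta w'_\theta\operatorname{Cov}\nu_\theta+\sum_\theta w'_\theta(m_\theta-m)(m_\theta-m)^\top.$$

We apply Lemma 2 to each of the three terms. The left side differs from $\Sigma$ by a member of $\mathcal K(Ct,Ct)$. The first sum differs from the diagonal matrix $\sum w'_\theta\operatorname{Cov}\tilde\mu_\theta$ by another such member. The second sum is positive semidefinite with trace at most $Cs$. Hence

$$\Sigma^\circ\in\mathcal K(Cs,Ct).\tag{6}$$

**Recovering the couplings.** Expectations are now under $\pi$. Put

$$H_i=h_i+(Jx)_i,\qquad \sigma_i=\tanh'(H_i),\qquad\bar\sigma_i=\tanh'(\mathbb EH_i),\qquad v_i=\sum_jJ_{ij}^2.$$

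Let $D=\operatorname{diag}(\bar\sigma_i)$, so that $cI\preceq D\preceq I$. Let $W=I-DJ$, so that $\|W^{-1}\|\le2$. Then $Wu=g+\varepsilon$, where

$$g_i=x_i-\tanh H_i,\qquad\varepsilon_i=\tanh H_i-m_i-\bar\sigma_i(Ju)_i.$$

Both vectors have mean zero. By (3), $\operatorname{Var}H_i\le Cv_i$. The derivatives of $\tanh$ are bounded, so

$$\mathbb E\varepsilon_i^2+\mathbb E(\sigma_i-\bar\sigma_i)^2+|\mathbb E\sigma_i-\bar\sigma_i|\le Cv_i.$$

Conditioning on all spins except $x_j$ gives $\mathbb E[g_jf]=\mathbb E[\sigma_j\partial_jf]$ for every $f$. In particular, $\mathbb E gu^\top=\operatorname{diag}(\mathbb E\sigma_i)$. Also $\partial_j\varepsilon_i=J_{ij}(\sigma_i-\bar\sigma_i)+O(J_{ij}^2)$, whence

$$|\mathbb E\varepsilon_ig_j|\le C|J_{ij}|(v_i+v_j)+CJ_{ij}^2.$$

The trace norm is at most the sum of the absolute entries, so $\|\mathbb E\varepsilon g^\top\|_*\le CK$. Moreover, $\|\mathbb E\varepsilon\varepsilon^\top\|_*=\sum_i\mathbb E\varepsilon_i^2\le CK$. The identity

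$$W\Sigma=\mathbb Egu^\top+\mathbb E[\varepsilon(g+\varepsilon)^\top]W^{-\top}$$

therefore gives $\|W\Sigma-D\|_*\le CK$. Since $W^{-1}=I+DJ+(DJ)^2W^{-1}$ and $\|(DJ)^2\|_*\le K$, we obtain

$$\|\Sigma-D-DJD\|_*\le CK.$$

Removing diagonals and using (6) yields $J\in\mathcal K(C(s+K),Ct)$. By (5), $K\le2\eta C(s+K)+Ct$. For small enough $\eta$ this forces $K\le Cs$, and the lemma follows. ∎

### A.3 Arbitrary bounded width

We reach weak couplings by conditioning, a device used by Dagan et al. (2021) for parameter estimation. Fix a set $S$ of coordinates, and let $z$ range over assignments to the others. By Cauchy–Schwarz,

$$\operatorname{aff}(\pi,q)=\sum_z\sqrt{\pi(z)q(z)}\operatorname{aff}(\pi_z,q_z)\le\max_z\operatorname{aff}(\pi_z,q_z).\tag{7}$$

Each conditional law $q_z$ is an $r$-mixture. Each $\pi_z$ has width at most $B$ and couplings $J_{S\times S}$. So we can pass to any principal submatrix without increasing $r$ or $t$.

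Call a pair *heavy* if $|J_{ij}|>\eta/3$.

**Lemma 4.** *The number $n_h$ of heavy pairs is at most $Cs$.*

*Proof.* The heavy pairs form a graph of maximum degree at most $3B/\eta$, which has a matching of size at least $cn_h$. Put $\delta=\eta/12$. Keep each matched pair independently with probability $\delta/(4B)$. Then discard the pairs whose total absolute coupling to other kept pairs exceeds $\delta$. By Markov's inequality a kept pair survives with probability at least $1/2$, so some outcome leaves $\ell\ge cn_h$ pairs. Restrict to their spins using (7).

Given the other pairs, the law of a pair $\{i,j\}$ is within a pointwise factor $e^{\pm2\delta}$ of a fixed two-spin law with log odds ratio $4J_{ij}$. By averaging, this also holds given only the preceding pairs in a fixed order. Each such conditional law has all probabilities at least $c$, and absolute log odds ratio at least $4\eta/3-8\delta=2\eta/3$. By compactness, its affinity with every product law is at most $1-c$.

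Summing out the pairs in reverse order bounds the affinity of the restricted model with any product by $(1-c)^\ell$. Therefore

$$e^{-t/2}\le\sqrt r\,(1-c)^\ell,$$

since the square roots of $r$ mixture weights sum to at most $\sqrt r$. Thus $\ell\le Cs$. ∎

*Proof of Proposition 2.* Include each coordinate in $S_0$ independently with probability $p=\eta^2/(72B^2)$, and let

$$S=\Big\{i\in S_0:\sum_{j\in S_0}|J_{ij}|\le\eta\Big\}.$$

Let $J^S$ be $J_{S\times S}$ padded with zeros. By (7) and Lemma 3, $J^S\in\mathcal K(Cs,Ct)$ for every outcome. Since $p$ depends only on $B$, also $p^{-2}\mathbb EJ^S\in\mathcal K(Cs,Ct)$.

Suppose $\{i,j\}$ is not heavy, and condition on $i,j\in S_0$. The sum defining membership of $i$ in $S$ has mean at most $\eta/3+pB\le2\eta/3$ and variance at most $pv_i$. By Chebyshev's inequality, $i\notin S$ with probability at most $9pv_i/\eta^2$. Summing absolute entries gives

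$$\|J-p^{-2}\mathbb EJ^S\|_*\le\frac{9p}{\eta^2}\sum_{i,j}|J_{ij}|(v_i+v_j)+2Bn_h\le\frac K{4B}+Cs.$$

Now (5) gives $K\le K/2+Cs$. Hence $K\le Cs$ and $J\in\mathcal K(Cs,Ct)$.

If $t\le\log r$, this is the claim. Otherwise $K\le Ct$, and $J\in\mathcal K(0,Ct)$. ∎

## B Lower Bound in Theorem 1

Assume $\gamma^{\rm M}>0$, and now write $s=\log(r/\gamma^{\rm M})$. By (1), $t\le\log(1/\gamma^{\rm M})$, so Proposition 2 gives $K\le Cs$.

If a distribution $\nu$ and a product $\mu$ have the same mean $m$, and $u=x-m$, then

$$\mathbb E_\nu\log\pi-\mathbb E_\mu\log\pi=\tfrac12\mathbb E_\nu u^\top Ju.\tag{8}$$

**A reference product.** By Lemma 1, some $\theta$ satisfies

$$\mathrm{KL}(\nu_\theta\|\tilde\mu_\theta)+\mathrm{KL}(\nu_\theta\|\pi)\le2s.$$

The entropy of $\tilde\mu_\theta$ is at least that of $\nu_\theta$. Together with (8) and Lemma 2, this gives

$$\mathrm{KL}(\tilde\mu_\theta\|\pi)\le2s+\tfrac12\langle J,\operatorname{Cov}\nu_\theta\rangle\le2s+C(Bs+\sqrt{Ks})\le Cs.$$

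Let $\mu$ minimize $\mathrm{KL}(\mu\|\pi)$ over products, so that $\mathrm{KL}(\mu\|\pi)\le Cs$. Coordinatewise optimality shows that its mean satisfies $m_i=\tanh(h_i+(Jm)_i)$. Thus $|m_i|\le1-\delta$, where $\delta=1-\tanh B$. From now on, $u=x-m$.

**A test distribution.** Let $A=\frac14(\operatorname{sign}J)^\circ$, with the sign applied to eigenvalues. Then $\|A\|\le1/2$ and $\langle A,J\rangle=\|J\|_*/4$.

Following the idea of Krivine's (1979) rounding, we invert a nonlinearity entrywise. Define $\Gamma_{ii}=1$ and $\Gamma_{ij}=\operatorname{arsinh}A_{ij}$ for $i\ne j$. The operator norm is submultiplicative for entrywise products, so the power series of $\operatorname{arsinh}$ gives $\|\Gamma-I\|\le\arcsin(1/2)<1$.

Draw $G\sim N(0,\Gamma)$. Given $G$, draw independent spins with means $m_i+\delta\sin G_i$. The resulting law $\nu$ has mean $m$, and for $i\ne j$,

$$\mathbb E_\nu u_iu_j=\delta^2\,\mathbb E[\sin G_i\sin G_j]=\delta^2e^{-1}\sinh\Gamma_{ij}=\delta^2e^{-1}A_{ij}.$$

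Since $\log\mu$ is affine, (8) gives

$$\mathbb E_\nu\log\frac\pi\mu=\frac{\delta^2}{8e}\|J\|_*-\mathrm{KL}(\mu\|\pi).\tag{9}$$

Hoeffding's lemma given $G$, followed by Gaussian concentration for the Lipschitz function $\sum_i b_i\sin G_i$, also yields

$$\mathbb E_\nu e^{b\cdot u}\le e^{3|b|^2/2}\quad\text{for all }b.$$

**Bounding the mixture.** Each component has the form $\mu_\theta/\mu=\prod_i(1+b_iu_i)$ for some $b=b(\theta)$, with every factor in $[0,2/\delta]$. On that range $\log(1+z)\le z-cz^2$, and always $|u_i|\ge\delta$. Hence

$$\log(\mu_\theta/\mu)\le b\cdot u-c_1|b|^2$$

for some $c_1=c_1(B)>0$. Taking $\lambda=2c_1/3$ gives $\mathbb E_\nu(\mu_\theta/\mu)^\lambda\le1$. By (1) and Jensen's inequality,

$$\mathbb E_\nu\log\frac\pi\mu\le\log\frac1{\gamma^{\rm M}}+\mathbb E_\nu\max_\theta\log\frac{\mu_\theta}\mu\le\log\frac1{\gamma^{\rm M}}+\frac{\log r}\lambda\le Cs.$$

Comparison with (9) proves $\|J\|_*\le Cs$. ∎

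## C Upper Bounds

### C.1 The grid

Write $P=(J-I/2)_+=V^\top V$ with $V\in\mathbb R^{k\times n}$, and put $J'=J-P$. Then

$$J'\preceq I/2,\qquad J'_{ii}\le0,\qquad\|J'\|_F^2\le K,\qquad\operatorname{tr}P\le\min\{Bk,K\}.$$

Round each $Vx$ to a nearest point $y(x)\in\mathbb Z^k$. The set $\mathcal Y$ of these points has size at most $n^{Ck}$.

For $y\in\mathcal Y$, define a probability distribution $\pi_y$ and a weight $\omega_y\le1$ by

$$\omega_y\pi_y(x)=\pi(x)e^{-|y-Vx|^2/2}.$$

Then $\pi\ge\omega_y\pi_y$ everywhere, and $\pi(x)\le e^{k/8}\omega_y\pi_y(x)$ when $y=y(x)$.

The model $\pi_y$ has couplings $J'$ and field $h+V^\top y$. By Brouwer's theorem, the equation $m_y=\tanh(J'm_y+h+V^\top y)$ has a solution. Let $\mu_y$ be the product with mean $m_y$, and put $u_y=x-m_y$. Expanding the quadratic around $m_y$ gives

$$\pi_y(x)=\mu_y(x)e^{u_y^\top J'u_y/2}/\zeta_y,$$

where $\zeta_y\ge e^{-\operatorname{tr}P/2}$ by Jensen's inequality. Consequently,

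$$\pi(x)\le e^{Ck}\mu_y(x)e^{u_y^\top J'u_y/2}\qquad\text{for }y=y(x).\tag{10}$$

### C.2 Upper bound in Theorem 1

**Lemma 5.** *Let $0\preceq\Lambda\preceq\frac34I$. There is a mixture $q_\Lambda$ with $r_\Lambda\le n^{C(k+1)}e^{C\operatorname{tr}\Lambda}$ components such that, for all $x$ and $y$,*

$$\mu_y(x)e^{u_y^\top\Lambda u_y/2}\le2r_\Lambda q_\Lambda(x).$$

*Proof.* Fix $y$ and $x$. Put $u=u_y$ and $Q=u^\top\Lambda u$, and suppose $Q>0$. Decompose a standard Gaussian vector as

$$G=\xi\,\Lambda^{1/2}u/\sqrt Q+G^\perp,$$

with the two terms orthogonal. By independence and Markov's inequality, the events

$$\xi\ge1+11\sqrt{\operatorname{tr}\Lambda},\qquad|\Lambda^{1/2}G^\perp|^2\le2\operatorname{tr}\Lambda$$

hold together with probability at least $p_0=e^{-C(1+\operatorname{tr}\Lambda)}$. When they do, $w=\Lambda^{1/2}G$ satisfies

$$w\cdot u=\xi\sqrt Q,\qquad |w|\le\tfrac{\sqrt3}2\xi+\sqrt{2\operatorname{tr}\Lambda}\le\xi.$$

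So the unit vector $\hat w=w/|w|$ has $\sqrt Q\le\hat w\cdot u\le2\sqrt n$. Let $\ell$ be the integer nearest to $\hat w\cdot u$. Then $b=\ell\hat w$ satisfies

$$b\cdot u-|b|^2/2\ge Q/2-1/8.$$

For $Q=0$, take $b=0$.

Draw $\lceil n/p_0\rceil$ independent directions. With probability at least $1-2^ne^{-n}>0$, they serve all $x$. Include the product $\mu_{y,b}\propto\mu_ye^{b\cdot u}$ for every drawn direction and every integer $0\le\ell\le2\sqrt n+1$. By Hoeffding's lemma, $\mu_{y,b}\ge\mu_ye^{b\cdot u-|b|^2/2}$. The uniform mixture of these products, over all $y$, has the required property. ∎

Take $\Lambda=J'_+$, whose trace is at most $\|J\|_*$. By (1) and (10), $r_\Lambda/\gamma^{\rm M}\le2e^{Ck}r_\Lambda^2$. This completes the proof of Theorem 1. ∎

### C.3 Proof of Proposition 1

Put $L=J+\lambda I\succeq0$ and $\Lambda=J'_++L/(8B)$. Then $\|\Lambda\|\le3/4$. Since $\operatorname{tr}J=0$, also $\operatorname{tr}\Lambda\le2n\lambda$.

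Call $x$ *near* if $u_y^\top Lu_y\le\tau$ for some $y$. For every other $x$, (10) and Lemma 5 give

$$\pi(x)\le2r_\Lambda e^{Ck-\tau/(16B)}q_\Lambda(x)\le q_\Lambda(x),$$

once $\tau=C(n\lambda+(k+1)\log n)$ with $C$ large.

We cover the near points by random selection, in the manner of Wyner (1975). Let $\psi$ be the standard Gaussian density on $\mathbb R^n$. Draw $z_1,\dots,z_M$ independently from $\rho(z)=|\mathcal Y|^{-1}\sum_y\psi(z-L^{1/2}m_y)$, and set

$$\xi(x)=\frac1M\sum_{i=1}^M\frac{\psi(z_i-L^{1/2}x)}{\rho(z_i)}.$$

Because $J-L$ is diagonal, $\pi\xi$ is a positive combination of $M$ products.

Each summand has mean one. For near $x$, its second moment is at most $v=|\mathcal Y|e^\tau$. The lower-tail inequality for nonnegative variables gives

$$\Pr[\xi(x)\le1/2]\le e^{-M/(8v)}.$$

Take $M=\lceil16nv\rceil$. Then $\xi>1/2$ at all near points with probability greater than $1/2$. By Markov's inequality, $\sum_x\pi(x)\xi(x)\le2$ with probability at least $1/2$.

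For an outcome with both properties, the normalization $q'$ of $\pi\xi$ is at least $\pi/4$ on near points. Thus $(q'+q_\Lambda)/2\ge\pi/8$ everywhere, and (1) applies. ∎

### C.4 Upper bound in Theorem 2

**Overlap.** We first show that

$$\mathrm{KL}(\pi_y\|\mu_y)\le CK.\tag{11}$$

Write $u=u_y$. For a small constant $\epsilon$, let $J_1$ be $J'$ with its eigenvalues clipped to $[-\epsilon,\epsilon]$, and let $J_2=(J'-\epsilon I)_+$. Then $J'\preceq J_1+J_2$, and Hölder's inequality gives

$$\mathbb E_{\mu_y}e^{\frac58u^\top J'u}\le\big(\mathbb E_{\mu_y}e^{\frac{15}4u^\top J_1u}\big)^{1/6}\big(\mathbb E_{\mu_y}e^{\frac34u^\top J_2u}\big)^{5/6}.$$

We have $\mathbb E_{\mu_y}u^\top J_1u\le K/\epsilon$, because $J'_{ii}\le0$ and $\|J_1-J'\|_*\le K/\epsilon$. So (2) bounds the first factor by $e^{CK}$. Gaussian linearization and Hoeffding's lemma bound the second expectation by $\det(I-\frac32J_2)^{-1/2}$. This is at most $e^{CK}$, since $\|J_2\|\le1/2$ and $\operatorname{tr}J_2\le K/\epsilon$.

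The entropy inequality now gives

$$\mathrm{KL}(\pi_y\|\mu_y)=\tfrac12\mathbb E_{\pi_y}u^\top J'u-\log\zeta_y\le\tfrac45\mathrm{KL}(\pi_y\|\mu_y)+CK,$$

which proves (11). By the Bretagnolle–Huber inequality, the measure $\chi_y=\min\{\pi_y,\mu_y\}$ has mass at least $\delta=e^{-CK}/2$.

**Mixing within a grid point.** The proof of (11) applies equally to $\lambda J'$, $0\le\lambda\le1$, with any field and the corresponding mean-field product. Under a product, $\mathbb Ee^{(b\cdot u)^2/4}\le\sqrt2$ for unit $b$. By the entropy inequality, all these models therefore have covariance norm at most $C(1+K)$.

Apply (4) to $J'+2BI$, which defines the same models as $J'$. The Gibbs gap of each $\pi_y$ is at least $\gamma_0=n^{-1}e^{-C(1+K)}$.

**Combining the chains.** We finish with a decomposition argument in the style of Madras and Randall (2002). Let $q$ be the uniform mixture of the $\mu_y$. Let $\mathcal E^{\rm G}$ and $\mathcal E^{\rm M}$ be the Dirichlet forms of a function $f$ under the two chains for $\pi$.

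The Gibbs edge weight $\pi(x)\pi(x')/[n(\pi(x)+\pi(x'))]$ is increasing and homogeneous in $\pi$. Hence

$$\mathcal E^{\rm G}\ge\gamma_0\,\omega_y\operatorname{Var}_{\pi_y}f.$$

Since $\pi\ge\omega_y\chi_y$, $q\ge\chi_y/|\mathcal Y|$ and $\omega_y\le1$, for all $y,z\in\mathcal Y$ we also have

$$\mathcal E^{\rm M}\ge\frac{\omega_y\omega_z}{2|\mathcal Y|}\sum_{x,x'}\chi_y(x)\chi_z(x')(f(x)-f(x'))^2.$$

Take independent $X\sim\pi_y$ and $X'\sim\pi_z$. Split $f(X)-f(X')$ into three differences by inserting independent samples from the normalizations of $\chi_y$ and $\chi_z$. The two bounds above give

$$\omega_y\omega_z\,\mathbb E(f(X)-f(X'))^2\le\frac{12}{\gamma_0\delta}\mathcal E^{\rm G}+\frac{6|\mathcal Y|}{\delta^2}\mathcal E^{\rm M}.$$

Sum over $y$ and $z$, and use $\pi\le e^{k/8}\sum_y\omega_y\pi_y$. This yields

$$\operatorname{Var}_\pi f\le n^{C(k+1)}e^{CK}(\mathcal E^{\rm G}+\mathcal E^{\rm M}),$$

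which is the required bound on $\gamma^{\rm C}$. ∎

## D Proof of Corollary 1

Write $J=\beta\mathbf 1\mathbf 1^\top/n+J_0$. Then

$$\|J_0\|\le\frac{\beta\kappa}{\sqrt d}\le\frac12,\qquad k=1,\qquad K=\frac{\beta^2n}d,\qquad K_0:=\|J_0\|_F^2\ge\frac{\beta^2n}{2d}.$$

**The bottleneck.** If $|\sum_i x_i|\le1$, then $F(x)\le\beta/2+n/4$, while $F(\mathbf 1)=\beta n/2$. These states therefore have total probability at most

$$2^ne^{\beta/2+n/4-\beta n/2}\le e^{-cn}.$$

Every Gibbs move out of $A=\{\sum_i x_i>0\}$ enters one of them. By symmetry, $A$ is balanced for large $n$. So $\varphi\le e^{-cn}$, which proves part 1.

**Lower bounds.** We have $\|J\|_*\ge K_0/\|J_0\|\ge cn/\sqrt d$, so Theorem 1 gives the lower bound on $T^{\rm M}$.

If $J=N+E$, then

$$K_0=\langle J_0,J\rangle\le\|J_0\|\|N\|_*+\sqrt{K_0}\,\|E\|_F.$$

Thus $R(s)\ge K_0/4$ whenever $s\le\beta n/(4\kappa\sqrt d)$. Theorem 2 and the bound on $\varphi$ give the lower bound on $T^{\rm C}$.

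**Upper bounds.** The upper bound on $T^{\rm C}$ is Theorem 2 with $k=1$.

For $T^{\rm M}$, apply Lemma 5 with $\Lambda=\mathbf 1\mathbf 1^\top/(2n)$. The resulting mixture has polynomial size. Since $J'=\Lambda+J_0$ and $u_y^\top J_0u_y\le4n\|J_0\|$, inequality (10) gives $\pi\le e^{Cn/\sqrt d}q_\Lambda$. This completes part 2.

Part 3 follows from Proposition 1 with $\lambda\le\beta\kappa/\sqrt d$, together with $\gamma^{\rm C}\ge\gamma^{\rm M}/2$. ∎
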